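\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ep}{\epsilon}
\newcommand{\vph}{\varphi}
\newcommand{\tS}{\tilde{S}}
\newcommand{\htau}{\hat{\tau}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\title{Breaking of finite RSB in random regular NAE-SAT\\ at positive temperature}
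\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Near its satisfiability threshold, random regular $k$-\textsc{nae-sat} with large $k$ is described by one step of replica symmetry breaking (1RSB). Bartha, Sun, and Zhang showed that the 1RSB formula for the ground state energy fails beyond the Gardner threshold, a clause density of order $4^k/k^3$. The Gardner phase is conjectured to have infinitely many steps, but their result does not exclude that two steps are enough.

We prove that no finite number of steps is enough for the free energy, when the inverse temperature $\beta$ is below an absolute constant and the density $\alpha$ is above the corresponding Gardner scale. Let $\Phi_r$ be the best $r$-step upper bound on the free energy. There are absolute constants $K$ and $\beta_0>0$ such that $\Phi_0>\Phi_1>\Phi_2>\cdots$ whenever $k\ge2$, $\beta\le\beta_0$, and $\alpha\beta^2\ge K4^k/k^3$. In particular none of these bounds is tight. For large $k$ and small $\beta$ the constant $K$ can be taken arbitrarily close to $18\pi$, the value at which the 1RSB solution is predicted to lose stability. The proof splits the last step of an optimal finite hierarchy by revealing each cavity message with probability $t$, and expands the resulting relative entropy to fourth order in $t$. The zero-temperature case is not covered.
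\end{abstract}

\maketitle

\section{Introduction}

In a \textbf{random constraint satisfaction problem} (random \textsc{csp}), $N$ variables are subject to $N\alpha$ randomly chosen constraints. According to the cavity method \cite{MP01}, the assignments that violate few constraints are arranged in a hierarchy of clusters. The depth of the hierarchy is the number of steps of \textbf{replica symmetry breaking} (RSB). We study this number for \textbf{random regular $k$-\textsc{nae-sat}}. In the satisfiable regime, for large $k$, one step is enough: the 1RSB ansatz gives the satisfiability threshold $\alpha_{\rm sat}\asymp2^k$ \cite{DSS16}, the number of solutions \cite{SSZ16}, and their condensation on a few clusters \cite{NSS20}.

At higher densities the 1RSB solution is predicted to become unstable, at a \textbf{Gardner transition} \cite{Gar85,MR03,KPW04}. Bartha, Sun, and Zhang \cite{BSZ19} confirmed this for large $k$. They showed that the 1RSB ground state energy is incorrect for $\alpha_{\rm Ga}<\alpha\le4^k/k$, where $\alpha_{\rm Ga}\asymp4^k/k^3$, by exhibiting a better two-step bound. The question behind their work is how the model passes from 1RSB to the infinitely many steps conjectured at large density. A priori there could be a long range of densities with two steps, then one with three, and so on.

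For mean-field models such questions have now been answered. The Sherrington--Kirkpatrick model has infinitely many steps at zero temperature \cite{ACZ20,Che26} and throughout its low-temperature phase \cite{Lop26}, and the pure $p$-spin model passes directly from one step to infinitely many \cite{Zho26}. These results do not transfer to a \textsc{csp} of fixed density. The comparisons of \cite{Sen18,Pan18} have an error that vanishes only as $\alpha\to\infty$, while the gain from one more step can be arbitrarily small. For random $k$-\textsc{sat} and diluted even-spin models, the free energy was recently shown to equal the infimum of the RSB bounds over all depths \cite{Pan26,OAI26}. That formula leaves open whether the infimum is attained at a finite depth.

Let $Z_N(\beta)$ be the partition function (Definition~\ref{d:model}), and let $\Phi_r$ be the best $r$-step upper bound on the free energy (\S\ref{ss:bound}). Our main result is the following.

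\begin{thm}\label{t:main}
Consider random $d$-regular $k$-\textup{\textsc{nae-sat}} with density $\alpha=d/k$, at inverse temperature $\beta>0$.
\begin{enumerate}[(a)]
\item There are absolute constants $K$ and $\beta_0>0$ such that, if $k\ge2$, $\beta\le\beta_0$, and $\alpha\beta^2\ge K4^k/k^3$, then
\begin{equation}\label{e:main}
\limsup_{N\to\infty}\frac{\E\ln Z_N(\beta)}N\le\Phi_{r+1}<\Phi_r\qquad\text{for every }r\ge0 .
\end{equation}
\item For every $\delta>0$ there are $k_0(\delta)$ and $\beta_0(\delta)>0$ such that \eqref{e:main} holds whenever $k\ge k_0(\delta)$, $\beta\le\beta_0(\delta)$, and
\[\alpha\beta^2\ge(18\pi+\delta)\frac{4^k}{k^3}.\]
\end{enumerate}
\end{thm}

Part (a) gives a nonempty interval of temperatures with infinitely many steps as soon as $\alpha$ exceeds a constant multiple of $4^k/k^3$, which is the order of $\alpha_{\rm Ga}$. In part (b), $18\pi$ is the predicted stability threshold of the 1RSB solution (\S\ref{ss:gardner}). So for large $k$ and small $\beta$, to leading order, there is no window beyond that threshold in which two steps, or any finite number, give the free energy. We know of no published result that excludes even two steps in the Gardner phase of a random \textsc{csp}.

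\begin{dfn}[random regular \textsc{nae-sat}]\label{d:model}
Take $N$ variables with $d$ half-edges each and $Nd/k$ clauses with $k$ half-edges each. Match the variable half-edges to the clause half-edges uniformly at random, and give each edge $e$ an independent uniform sign $L_e$. An assignment $\sigma\in\{\pm1\}^N$ \textbf{violates} a clause if the $k$ products $L_e\sigma_{v(e)}$ around it are all equal, where $v(e)$ is the variable on $e$. Let $H_N(\sigma)$ be the number of violated clauses, and $Z_N(\beta)=\sum_\sigma e^{-\beta H_N(\sigma)}$.
\end{dfn}

\begin{rmk}
As in \cite{BSZ19}, the number of steps is understood variationally: it is the least depth at which the bound is tight. We do not treat $\beta>\beta_0$ or $\beta=\infty$, and we prove nothing below the threshold in (b). The temperatures that we treat are nevertheless low on the scale of the model. The Gibbs average of $H_N$ exceeds its minimum by at most $N\ln2/\beta$. In the range of the theorem this is $O(k^{3/2}2^{-k/2})$ times $N(\alpha/2^k)^{1/2}$, the expected order of the gain of an optimal assignment over a random one (cf.\ \cite{ANP07}).
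\end{rmk}

\subsection{Interpolation bound}\label{ss:bound}

A \textbf{message} of depth $r$ is a random variable $s\in[-1,1]$, together with random labels $\omega_0,\dots,\omega_r$ that determine it. Put $\mu_r=s$, and let $\mu_{j-1}$ be the conditional law of $\mu_j$ given $\omega_0,\dots,\omega_{j-1}$. We call $\mu=\mu_{-1}$ the \textbf{nested law} of $s$. All messages will be symmetric, meaning that $s$ and $-s$ have the same nested law; this accounts for the signs $L_e$. A \textbf{trial} of depth $r$ consists of such a $\mu$ and parameters $0=m_0\le m_1\le\dots\le m_r\le1$.

Take independent copies of the message, called \textbf{inputs}. Let $\cF_j$ be generated by their labels up to level $j$, with $\cF_{-1}$ trivial, and write $\E_j=\E(\cdot\,|\,\cF_j)$. For a function $X$ of the inputs define
\[[X]_r=X,\qquad[X]_{j-1}=\frac1{m_j}\ln\E_{j-1}\exp\{m_j[X]_j\},\qquad[X]=[X]_{-1},\]
where the middle expression means $\E_{j-1}[X]_j$ if $m_j=0$. Let $\theta=1-e^{-\beta}$ and
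\[p(s_1,\dots,s_n)=\prod_{i=1}^n\frac{1+s_i}2+\prod_{i=1}^n\frac{1-s_i}2.\]
The \textbf{clause function} $G$ has $k$ inputs, and the \textbf{variable function} $W$ has $d$ clauses of $k-1$ inputs each:
\[G=\ln\{1-\theta p(s_1,\dots,s_k)\},\qquad W=\ln\sum_{\sigma=\pm1}\prod_{a=1}^d\psi_a(\sigma),\qquad\psi_a(\sigma)=1-\theta\prod_{i=2}^k\frac{1+\sigma s_{ai}}2.\]
The \textbf{value} of the trial is $[W]-\alpha(k-1)[G]$, and $\Phi_r$ is the minimum value over trials of depth $r$. The minimum exists, since the trials form a compact set in the iterated weak topology and the value is continuous. Clearly $\Phi_{r+1}\le\Phi_r$.

The interpolation method \cite{FL03,PT04} gives
\begin{equation}\label{e:interp}
\limsup_{N\to\infty}N^{-1}\E\ln Z_N(\beta)\le\Phi_r\qquad\text{for all }r.
\end{equation}
For this model see \cite[\S E.4]{SSZ16}; the two-step case is restated in \cite[Proposition~4.2]{BSZ19}. A nontrivial level $0$ and boundary values of the parameters are obtained by continuity. It remains to prove the strict inequality in \eqref{e:main}.

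\subsection{Explicit Gardner threshold}\label{ss:gardner}

The following heuristic explains the constant $18\pi$; it is not used in the proofs. Set
\[v=d\beta^22^{-k},\qquad\text{so that}\qquad vk^2/2^k=\alpha\beta^2k^3/4^k.\]
For small $\beta$, the function $\beta H_N$ behaves like a mixed spin glass with covariance $\xi(q)=2\alpha\beta^24^{-k}\{(1+q)^k+(1-q)^k\}$, up to an additive constant. For large $k$ we have $\xi'(1)=v$ and $\xi''(1)\approx kv/2$. At low temperature the 1RSB solution has overlap near one, and its parameter satisfies $m^2v\approx k\ln2$. With $Z$ a standard Gaussian, Gardner's stability condition reads
\[1\ge\xi''(1)\frac{\E\cosh^{m-4}(\sqrt vZ)}{\E\cosh^m(\sqrt vZ)}\approx\frac{kv}2\cdot\frac{(4/3)(2\pi v)^{-1/2}}{2\cdot2^{k/2}}.\]
This is $vk^2/2^k\le18\pi$.

\subsection{The last step of an optimal hierarchy}\label{ss:outline}

Write $q=\E s^2$. For $r\ge1$ write $m=m_r$ and $\ep=\E\Var_{r-1}s$.

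\begin{dfn}
A trial of depth $r$ is \textbf{terminal} if its value is $\Phi_{r+1}$, and either $r=0$, or $0<m_1<\dots<m_r<1$ and $\ep>0$. A \textbf{terminal sequence} is a sequence of triples $(k,d,\beta)$, each with a terminal trial, along which $\beta\to0$, $v/k\to\infty$, and $v\ge2^k/k^2$. The depths are arbitrary.
\end{dfn}

Theorem~\ref{t:main} follows from three statements. The quantity $v\min\{1,k\ep\}$ in them is the order of the variance that the last step contributes to the cavity field.

\begin{ppn}[proved in \S\ref{ss:apriori}]\label{p:rs}
Along a terminal sequence, eventually $r\ge1$.
\end{ppn}

\begin{ppn}[proved in \S\ref{ss:bounded}]\label{p:bounded}
Along a terminal sequence, $v\min\{1,k\ep\}\to\infty$.
\end{ppn}

\begin{ppn}[proved in \S\ref{ss:large}]\label{p:large}
Along a terminal sequence, $k\to\infty$ and $\limsup vk^2/2^k\le18\pi$.
\end{ppn}

The main difficulty is that $\ep$ may be arbitrarily small compared with $\beta$ and $1/d$, so all errors must be small relative to the relevant power of $\ep$. We split the last step in two by revealing the last label of each input with probability $t$. Erasure parameters of this kind are familiar from coding theory \cite{MMU08}. Optimality then gives a polynomial $F\le0$ on $[0,1]$ with double zeros at both ends. Hence there is a point where $F'''=0$ and $F''''\le0$.

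The $n$-th derivative of $F$ is a sum of mixed differences in $n$ distinct inputs, each of which carries a factor $\ep^n$. We can therefore compare it with a Gaussian expression with small \emph{relative} error. For the Gaussian expression, the signs above are excluded by the crossing inequality of Lopatto \cite{Lop26}. The comparison needs the law of the cavity field near zero, an event whose probability is exponentially small in $k$, under a hierarchical tilt of unbounded depth. We obtain it from an approximate integration by parts and a Gronwall argument. A large last step is treated separately, using the stability condition $F''(1)\le0$ and the entropy identity $F(1)=0$.

\subsection*{Organization of paper}
Section~\ref{s:stat} derives the optimality conditions, and Section~\ref{s:exp} expands $F$. Section~\ref{s:field} studies the cavity field near zero. Section~\ref{s:last} proves Propositions~\ref{p:bounded} and~\ref{p:large} and Theorem~\ref{t:main}. The Gaussian inequalities are deferred to Section~\ref{s:gauss}.

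We always assume $\beta$ is sufficiently small. The constants $c,C$, and those implied by $O(\cdot)$, $\lesssim$, and $\asymp$, are absolute unless stated otherwise. They never depend on the depth.

\section{Tree recursions and stationarity}\label{s:stat}

\subsection{Tilted measures}
Let $\P^X$ be the probability measure with density
\begin{equation}\label{e:density}
\exp\sum_{j=1}^rm_j([X]_j-[X]_{j-1})=\exp\Big\{m_rX-\sum_{j=0}^{r-1}(m_{j+1}-m_j)[X]_j\Big\},
\end{equation}
and let $\E^X$, $\E^X_j$ be the corresponding expectations. We use four standard facts. The first three follow directly from the definitions.
\begin{enumerate}[(F1)]
\item The difference $[X+Y]_j-[X]_j$ is $[Y]_j$ computed under $\P^X$, and $\P^{X+Y}=(\P^X)^Y$. If $X$ is a sum of functions of disjoint groups of inputs, then $[X]_j$ is additive and the groups are independent under $\P^X$.
\item If $|X-Y|\le\delta$, the densities of $\P^X$ and $\P^Y$ differ by a factor of at most $e^{2m_r\delta}$. The same holds conditionally on any $\cF_j$.
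\item We may \textbf{insert a level} between $j-1$ and $j$, with parameter $m_j$, at which each input reveals partial information about $\omega_j$. This changes neither $\P^X$ nor any $[X]_i$.
\item If $0<m_1<\dots<m_r<1$, then $[X]_j=\E_j\ln\sum_\zeta\nu_\zeta e^{X(\zeta)}$. Here $(\nu_\zeta)$ is a Ruelle probability cascade with parameters $m_{j+1},\dots,m_r$, and the labels are sampled along its tree \cite[\S2.3]{Pan13}.
\end{enumerate}
Let $X=f(S+\lambda Y)$, where $f',f'',f'''$ are bounded. Differentiating the recursion gives $\partial_\lambda[X]_j=\E_j^X(f'Y)$ and
\begin{equation}\label{e:second}
\partial_\lambda^2[X]_j=\E^X_j(f''Y^2)+\sum_{i>j}m_i\E^X_j\big\{\E^X_i(f'Y)-\E^X_{i-1}(f'Y)\big\}^2.
\end{equation}
By (F4) the derivatives are also Gibbs cumulants, so
\begin{equation}\label{e:cumulant}
|\partial_\lambda^n[X]_j|\lesssim\E^X_j|Y|^n\qquad(n=2,3).
\end{equation}
This extends by continuity to all parameters.

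Write $\psi_a(\sigma)=e^{w_a+\sigma u_a}$, so that $|w_a|,|u_a|\le\beta$. Define the \textbf{cavity field} $S=\sum_au_a$. Then $W=\sum_aw_a+\ln2\cosh S$. Let $\sP=\P^{\sum_aw_a}$, with expectation $\sE$. Under $\sP$ the $u_a$ are i.i.d.\ symmetric messages, and $\P^W=\sP^{\ln\cosh S}$.

\subsection{Cavity equation}
Let $W'$ and $S'$ be defined using only the first $d-1$ clauses, and let $s'=\tanh S'$. Then
\begin{equation}\label{e:add}
W=W'+G(s',s_{d2},\dots,s_{dk}).
\end{equation}

\begin{lem}\label{l:cavity}
For a terminal trial, the nested law $\mu'$ of $s'$ under $\P^{W'}$ equals $\mu$.
\end{lem}

\begin{proof}
Let $B(\nu_1,\nu_2)$ be $[G]$ when two inputs have nested laws $\nu_1,\nu_2$ and the others have $\mu$. Both $[W]$ and $[G]$ are linear in the nested law of each input. By \eqref{e:add} and (F1), the derivative of the value at $\mu$ in the direction $\mu'-\mu$ is $d(k-1)B(\mu'-\mu,\mu'-\mu)$. This is nonnegative by minimality.

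For leaves $\zeta_1,\dots,\zeta_n$ and $\sigma\in\{\pm1\}^n$, put $P_\mu(\sigma)=\E\prod_\ell\frac12(1+\sigma_\ell s(\zeta_\ell))$. Expanding the logarithm in (F4) gives
\[B(\mu'-\mu,\mu'-\mu)=-\sum_{n\ge1}\frac{\theta^n}n\,\E\sum_{\zeta_1,\dots,\zeta_n}\nu_{\zeta_1}\cdots\nu_{\zeta_n}\sum_\sigma\big(P_{\mu'}(\sigma)-P_\mu(\sigma)\big)^2P_\mu(\sigma)^{k-2}.\]
So every term vanishes. Since $P_\mu$ and $P_{\mu'}$ are probability vectors, they agree for all choices of leaves. The two arrays $(s(\zeta))_\zeta$ therefore have the same joint moments, and hence the same law. The nested law is recovered from the array by the law of large numbers, one level at a time.
\end{proof}

\subsection{Revealing the last labels}
Suppose $r\ge1$ and $m=m_r>0$. Give each input an independent coin with probability $t$ of heads. Let $\cG_t$ be generated by $\cF_{r-1}$, the coins, and the last labels of the inputs with heads. Condition on $\cF_{r-1}$ and take the relative entropy of $\P^X$ with respect to $\P$ on $\cG_t$. Let $m^2F_X(t)$ be its $\P^X$-average, and put
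\[F(t)=F_W(t)-\alpha(k-1)F_G(t).\]

For a set $E$ of inputs, let $J_X(E;t)$ be the \textbf{mixed difference} of $F_X$ in $E$. That is, we reveal the inputs in $A\subseteq E$, hide those in $E\setminus A$, reveal the others with probability $t$, and sum over $A$ with signs $(-1)^{|E\setminus A|}$. Since $F_X$ is affine in the revealing probability of each input, $F_X^{(n)}(t)$ is the sum of $J_X(E;t)$ over ordered $n$-tuples $E$ of distinct inputs.

\begin{lem}\label{l:F}
For a terminal trial with $r\ge1$, we have $F\le0$ on $[0,1]$, and $F=F'=0$ at both endpoints. Moreover
\begin{equation}\label{e:replicon}
0\ge F''(1)=d(k-1)\big\{(d-1)(k-1)J_W(E;1)-J_G(E';1)\big\},
\end{equation}
where $E$ is a pair of inputs in different clauses of $W$, and $E'$ is a pair of inputs of $G$.
\end{lem}

\begin{proof}
Insert $\cG_t$ as a level, by (F3). The derivative of the value with respect to the parameter of the new level is $F(t)$. This parameter can be lowered, since $m_{r-1}<m$, so $F(t)\le0$. The derivative of the original value with respect to $m$ is $F(1)$, so $F(1)=0$. Clearly $F(0)=0$.

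By \eqref{e:add}, (F1), and Lemma~\ref{l:cavity}, the first $d-1$ clauses of $W$ act on the last clause exactly as one input of $G$ does. When $t\in\{0,1\}$, these $d-1$ clauses are entirely hidden or entirely revealed. For such $t$, a mixed difference of $F_W$ within one clause thus equals the mixed difference of $F_G$ of the same order. Since $d(k-1)=\alpha(k-1)k$, the first derivatives cancel. In $F''(1)$, the pairs within one clause contribute $\{d(k-1)(k-2)-d(k-1)^2\}J_G(E';1)$. Finally $F''(1)\le0$ because $F\le0$ has a double zero at $1$.
\end{proof}

\subsection{Entropy bounds}
Let $\sK=m^2F_G(1)$, and let $\sK_1=m^2F'_G(0)/k$ be the relative entropy of a single input of $G$. Define
\begin{equation}\label{e:I}
\sI=\sK-k\sK_1=m^2\int_0^1(1-t)F''_G(t)\,dt.
\end{equation}
Any trial can be extended by a \textbf{spin level}. This is a last level with parameter $1$, at which $s$ is replaced by a $\pm1$ variable of mean $s$. The value is unchanged, because $e^G$ and $e^W$ are affine in each input. Let $\sI^\circ$ be \eqref{e:I} for the extended trial.

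For $r\ge1$ introduce the $\cF_{r-1}$-measurable quantities
\[\Lambda(x)=\ln\sE_{r-1}e^{xS},\qquad\htau=\Lambda''(0),\qquad\tS=\frac{\Lambda(m)-\Lambda(-m)}2,\qquad M=\E^W_{r-1}\tanh S.\]
Since the $u_a$ are independent and bounded by $\beta$, we have $\Lambda''(x)=e^{O(\beta|x|)}\htau$.

\begin{lem}\label{l:entropy}
For a terminal trial, $\alpha\sI^\circ\le\E^W\mathsf H$, where $\mathsf H\le\ln2$ is the entropy of a $\pm1$ variable of mean $\tanh S$. If $r\ge1$, then also
\begin{equation}\label{e:dtc}
\alpha\sI\le\E^W\big\{\ln2\cosh\tS-\tS M+Cm^2\htau\sech^2S\big\}.
\end{equation}
\end{lem}

\begin{proof}
The parameter of the spin level can be lowered, so $F(1)\le0$ for the extended trial. Adjoin the central spin $\sigma$ from the definition of $W$. Given $\cF_r$ and $\sigma$, the clauses are independent, and by Lemma~\ref{l:cavity} each has average relative entropy $\sK-\sK_1$ (computed for the extended trial). Forgetting $\sigma$ lowers the total by at most $\mathsf H$. So
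\[0\ge d(\sK-\sK_1)-\E^W\mathsf H-\alpha(k-1)\sK=\alpha\sI^\circ-\E^W\mathsf H.\]

Now consider the original trial with $r\ge1$. By Lemma~\ref{l:cavity}, the relative entropy of one clause given all the others is $\sK-\sK_1$ on average. Since $F(1)=0$, we have $\alpha\sI=d(\sK-\sK_1)-m^2F_W(1)$. This difference is unchanged if the reference measure $\P$ is replaced by $\sP$, since both are products over clauses. Put $f=m\ln2\cosh S$, and let $\sE_{(a)}$ average over the last labels of clause $a$. Then
\[\alpha\sI=\E^W\Big\{\sum_a(f-\ln\sE_{(a)}e^f)-f+\ln\sE_{r-1}e^f\Big\}.\]
By convexity of $f$ in $S$, we have $f-\ln\sE_{(a)}e^f\le xu_a-\ln\sE_{r-1}e^{xu_a}$ at $x=m\tanh S$. Also $mS\tanh S\le f$ and $e^f\le e^{mS}+e^{-mS}$. Hence
\[\alpha\sI\le\E^W\big\{\ln(e^{\Lambda(m)}+e^{\Lambda(-m)})-\Lambda(m\tanh S)\big\}.\]
Comparing $\Lambda$ with its chord on $[-m,m]$ gives \eqref{e:dtc}.
\end{proof}

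\section{Expansion of the mixed differences}\label{s:exp}

\subsection{Comparison with derivatives in the field}
For a smooth function $\vph$ define
\begin{equation}\label{e:h}
h_2=(\vph'')^2,\qquad h_3=(\vph''')^2-2m(\vph'')^3,\qquad h_4=(\vph'''')^2-12m\vph''(\vph''')^2+6m^2(\vph'')^4.
\end{equation}
Let $h_n(t)$ be the value of $h_n$ at $x=0$ for the random function
\[\vph(x)=\frac1m\ln\E^W\bigg(\frac{\cosh^m(S+x)}{\cosh^mS}\,\bigg|\,\cG_t\bigg).\]
Let $\bar M=\E^W(\tanh S\,|\,\cG_t)$ and $R(t)=\E^W(1-\bar M^2)^2$. Finally put $q(t)=q-(1-t)\ep$ and
\[\Gamma(t)=2\Big(\frac{1+q(t)}4\Big)^{k-2}+2\Big(\frac{1-q(t)}4\Big)^{k-2}.\]

\begin{lem}\label{l:expand}
Take any trial with $r\ge1$ and $0<m\le1$, and let $|E|=n\in\{2,3,4\}$.
\begin{enumerate}[(a)]
\item If $X=G$, or $X=W$ and $E$ lies in one clause, then $|J_X(E;t)|\lesssim\beta^22^{-k}\ep^n$.
\item If $n=2$, then $J_G(E;t)=(1+O(\beta))\,\theta^2\ep^2\Gamma(t)/32$.
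\item If $E$ meets exactly $l\ge2$ clauses of $W$, then $|J_W(E;t)|\lesssim(\beta^22^{-k})^l\ep^nR(t)$.
\item We have $|h_n(t)|\lesssim(1-\bar M^2)^2$. If $E$ meets $n$ clauses of $W$, then
\[J_W(E;t)=\frac12\Big(\frac{\theta^2\ep\Gamma(t)}{16}\Big)^n\big\{\E^Wh_n(t)+O(\beta R(t))\big\}.\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $X^\circ$ be $X$ with the clauses meeting $E$ deleted; for $X=G$ take $X^\circ=0$. Condition on $\cF_{r-1}$ and on what is revealed outside $E$. Let $\pi_e$ be the law of $s_e$ given $\cF_{r-1}$. For $\lambda\in[0,1]^E$, let $Z(\lambda)$ be the conditional $\P^{X^\circ}$-expectation of $e^{m(X-X^\circ)}$, with each input $e\in E$ drawn afresh from $\pi_e+\lambda_e(\delta_{s_e}-\pi_e)$. Then $Z=1+O(\beta)$, and $Z$ is affine in each $\lambda_e$. Since $\delta_{s_e}-\pi_e$ has mean zero, Taylor's formula and (F2) give
\begin{equation}\label{e:taylor}
J_X(E;t)=\frac1{m^2}\E^{X^\circ}\bigg\{D\int_{[0,1]^E}\partial_E^2(Z\ln Z)\prod_{e\in E}(1-\lambda_e)\,d\lambda\bigg\},
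\end{equation}
where $\partial^2_E=\prod_{e\in E}\partial^2_{\lambda_e}$, and $D=1+O(\beta)$ is $\cF_{r-1}$-measurable.

Let $\rho_e=\int|s_e-s|\,\pi_e(ds)$, so that $\E\rho_e^2\le2\ep$. For a clause $a$ meeting $E$, let $\varpi_a$ be the conditional expectation of $p$ evaluated at the inputs of $a$ outside $E$. By symmetry of the messages, $\E\varpi_a^2\lesssim2^{-k}$, and $\E\varpi_a^2=\Gamma(t)$ if there are $k-2$ such inputs. Under $\P^{X^\circ}$ the $\rho_e$ and $\varpi_a$ are independent of each other and of the remaining clauses.

The derivative $\partial_{\lambda_e}$ integrates against $\delta_{s_e}-\pi_e$. So for nonempty $A\subseteq E$, writing $\partial_A=\prod_{e\in A}\partial_{\lambda_e}$,
\[|\partial_AZ|\lesssim mb_A,\qquad b_A=\prod_{e\in A}\rho_e\prod_{a\text{ meeting }A}\beta\varpi_a.\]
Each term of $\partial_E^2(Z\ln Z)$ is a bounded multiple of a product of factors $\partial_AZ$, in which every $e\in E$ belongs to exactly two of the sets $A$. The term is thus $O(m^2b_E^2)$, which proves (a).

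For (b), take $E=\{1,2\}$. Then $\partial_E^2(Z\ln Z)=2(\partial_EZ)^2+O(\beta m^2b_E^2)$, and
\[\partial_EZ=-\frac{m\theta\varpi}4(s_1-\E_{r-1}s_1)(s_2-\E_{r-1}s_2)+O(\beta mb_E).\]
The weight in \eqref{e:taylor} has total mass $1/4$, and (b) follows.

For (c), let $S^\circ$ be the cavity field of $X^\circ$. Let $\sigma$ be the sign of the conditional mean of $\tanh S^\circ$, and put $y=(1-\sigma\tanh S^\circ)/2$, with conditional mean $\bar y\le1/2$. With $a$ ranging over the deleted clauses,
\[e^{m(W-X^\circ)}=\prod_a\psi_a(\sigma)^m\cdot\big\{1+y(e^{-2\sigma\sum_au_a}-1)\big\}^m.\]
Write $Z=Z^0+Z^1$, where $Z^0$ is the expectation of $\prod_a\psi_a(\sigma)^m$. Then $|\partial_AZ^0|\lesssim mb_A$ for $A\ne\emptyset$, and $|\partial_AZ^1|\lesssim m\bar yb_A$ for all $A$. With $\eta(x)=(1+x)\ln(1+x)-x$,
\begin{equation}\label{e:split}
Z\ln Z=Z\ln Z^0+Z^1+Z^0\eta(Z^1/Z^0).
\end{equation}
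Now $\ln Z^0$ is a sum of functions of single clauses, and $l\ge2$. So $\partial_E^2$ annihilates the first two terms. The last term vanishes to second order in $Z^1$, which gives $\partial_E^2(Z\ln Z)=O(m^2\bar y^2b_E^2)$. By (F2), $\bar y\asymp1-\bar M^2$. This proves (c).

For (d), let $e$ be the element of $E$ in clause $a$. To first order in $\beta$, the derivative $\partial_{\lambda_e}$ acts as $\eta_e\partial_{w_a}+\xi_e\partial_{u_a}$ at $w_a=u_a=0$, where
\[\xi_e=-\frac{\theta\varpi_a}4(s_e-\E_{r-1}s_e),\qquad|\eta_e|\lesssim\beta\varpi_a\rho_e.\]
Making this replacement changes $Z^0$, $Z^1$, and their derivatives by $O(\beta)$ times the bounds above. By \eqref{e:split}, up to an error $O(\beta m^2\bar y^2b_E^2)$ we may therefore evaluate $\partial_E^2(Z\ln Z)$ at $\lambda=0$, with $Z$ replaced by
\[\prod_{e\in E}\{1+\lambda_e(m\eta_e+\xi_e\partial_x)\}U\Big|_{x=0}.\]
Here $U=e^{m\vph}$, with $\vph$ defined from $X^\circ$ instead of $W$, so that $U(0)=1$.

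We take the second derivatives one at a time. The first turns $m^{-2}U\ln U$ into $U(\eta_e+\xi_e\vph')^2$. This is $\xi_e^2U(\vph')^2$ plus terms linear in $U$, which the next second derivative annihilates. The subsequent expressions are homogeneous of degree one in $U$, so the remaining $\eta_e$ drop out as well.

To compute what is left, let $U$ evolve in an auxiliary time $s$ by $U_s=-U''/2$. For any function $H$ of $U$ and its derivatives, $\partial_\lambda^2H(U+\lambda U')|_{\lambda=0}=2(\partial_s+\frac12\partial_x^2)H(U)$. Moreover $(\partial_s+\frac12\partial_x^2)(Uf)=U\mathcal Df$, where $\mathcal D=\partial_s+\frac12\partial_x^2+m\vph'\partial_x$. From
\[\mathcal D\vph'=0,\qquad\mathcal D\vph''=-m(\vph'')^2,\qquad\mathcal D\vph'''=-3m\vph''\vph'''\]
we get $\mathcal D(\vph')^2=h_2$, $\mathcal Dh_2=h_3$, and $\mathcal Dh_3=h_4$. So the result is $2^{n-1}h_n\prod_e\xi_e^2$. The weight in \eqref{e:taylor} has mass $2^{-n}$, and $\E\xi_e^2=\theta^2\ep\Gamma(t)/16$.

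Finally, $\vph(x)-\sigma x$ is $m^{-1}$ times the logarithm of the conditional mean of $\{1+y(e^{-2\sigma x}-1)\}^m$. So $\vph'',\vph''',\vph''''$ at zero are polynomials in the conditional moments of $y$, with bounded coefficients and no constant term. Restoring the deleted clauses changes these moments and the measure by factors $1+O(\beta)$. Hence $|h_n|\lesssim\bar y^2$, and $h_n$ changes by $O(\beta\bar y^2)$. This proves (d).
\end{proof}

\subsection{A priori bounds}\label{ss:apriori}
Set $\tau=\sE\htau$ and $\chi=\E^W\sech^4S$.

\begin{lem}\label{l:apriori}
Along a terminal sequence, $k(1-q)\to0$ and $\sE S^2\asymp v$. When $r\ge1$,
\[\tau\asymp v\min\{1,k\ep\},\qquad\alpha\sI\gtrsim\frac{m^2\tau^2}{kv},\qquad\chi\le\frac{2+o(1)}{(k-1)v}.\]
\end{lem}

\begin{proof}
Substitute Lemma~\ref{l:expand}(b) in \eqref{e:I}, and restrict the integral to $1-t\le\frac12\min\{1,1/(k\ep)\}$. This gives
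\begin{equation}\label{e:Ilower}
\alpha\sI\gtrsim\frac{m^2v}k\Big(\frac{1+q}2\Big)^k\min\{1,k\ep\}^2.
\end{equation}
For the spin level, $(m,q,\ep)$ is replaced by $(1,1,1-q)$. So Lemma~\ref{l:entropy} yields
\begin{equation}\label{e:soft}
(v/k)\min\{1,k(1-q)\}^2\lesssim\E^W\mathsf H\le\ln2,
\end{equation}
and $k(1-q)\to0$.

Write $\psi_1(\pm1)=1-\theta\Pi_\pm$. The partial derivatives of $u_1$ in $\Pi_\pm$ are $\mp(1+O(\beta))\theta/2$. We have $\E(\Pi_+-\Pi_-)^2\asymp2^{-k}$, and
\[\E\Var_{r-1}\Pi_\pm=\Big(\frac{1+q}4\Big)^{k-1}-\Big(\frac{1+q-\ep}4\Big)^{k-1}\asymp2^{-k}\min\{1,k\ep\}.\]
A similar formula shows $\E\Cov_{r-1}(\Pi_+,\Pi_-)\le0$. With (F2), this gives the estimates of $\sE S^2$ and $\tau$. The bound on $\sI$ now follows from \eqref{e:Ilower}.

At $t=1$ we have $h_2(1)=\sech^4S$ and $R(1)=\chi$. So \eqref{e:replicon} and Lemma~\ref{l:expand}(b,d) give
\[(d-1)(k-1)\,\theta^2\,\Gamma(1)\,\chi/16\le1+O(\beta).\]
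Since $\Gamma(1)\ge(8-o(1))2^{-k}$, the bound on $\chi$ follows.
\end{proof}

We will use the Berry--Esseen theorem in the following form. A sum of independent variables bounded by $\beta$, with total variance $\varsigma^2$, is within $O(\beta/\varsigma)$ in Kolmogorov distance of the Gaussian with the same mean and variance.

\begin{proof}[Proof of Proposition~\ref{p:rs}]
Suppose $r=0$ along a subsequence. Then there is no tilt, and $S$ is a sum of i.i.d.\ symmetric variables with total variance $\asymp v\to\infty$. So $\E\mathsf H\to0$. On the other hand, Lemma~\ref{l:cavity} and Berry--Esseen give $1-q=\E\sech^2S'\gtrsim v^{-1/2}$. The left side of \eqref{e:soft} is then $\gtrsim k$, a contradiction.
\end{proof}

\section{The cavity field near zero}\label{s:field}

This section does not use optimality. A \textbf{field model} consists of parameters $0=m_0\le\dots\le m_r\le1$ and finitely many i.i.d.\ symmetric messages $u_a$ under a law $\sP$, with $|u_a|\le\beta$. Let $S=\sum_au_a$ and $V=\ln\cosh S$. For $-1\le j\le r$ put
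\[S_j=\sE_jS,\qquad V_j=[V]_j,\qquad M_j=\sE^V_j\tanh S,\qquad\hat T_j=\sE_j(S-S_j)^2,\qquad T_j=\sE\hat T_j.\]
For $3/2\le\gamma\le4$, let $\sQ=\sQ_\gamma$ be the probability measure proportional to $\sech^\gamma(S)\,\sP^V$. By \eqref{e:density}, its density with respect to $\sP$ is proportional to
\[\exp\Big\{-\sum_{j=0}^r\kappa_jV_j\Big\},\qquad\kappa_j=m_{j+1}-m_j\ \ (j<r),\qquad\kappa_r=\gamma-m_r\ge\frac12.\]
Note that $\sum_j\kappa_j=\gamma$, and that a level inserted by (F3) has $\kappa=0$. We write $\sQ(\cdot)$ for both probabilities and expectations.

\subsection{Integration by parts}

\begin{lem}\label{l:lln}
Let $\sQ$ be any law whose density with respect to $\sP$ changes by a factor of at most $e^{C\beta}$ when the labels of one message change. Let $Y=\sum_aY_a$, where $Y_a\in[0,4\beta^2]$ is a fixed function of the labels of message $a$, and let $y=\sE Y$. Then for $0\le\lambda=O(1)$,
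\[\sQ(Y)\lesssim y,\qquad\sQ((Y-y)^2)\lesssim\beta y^2+\beta^2y,\qquad\sQ(Ye^{\lambda Y})\lesssim ye^{Cy}.\]
\end{lem}

\begin{proof}
The $\sQ$-law of any $n$ messages has density $e^{O(n\beta)}$ with respect to $\sP$. Taking $n=1,2$ gives the first two bounds. For the third, expand $e^{\lambda Y}=\prod_a\{1+(e^{\lambda Y_a}-1)\}$ and bound each term.
\end{proof}

The lemma applies in particular to $\sQ_\gamma$, and to $Y=\hat T_j$.

\begin{lem}\label{l:ibp}
Let $\Xi=\Xi_0g$, where $\Xi_0\in[0,1]$ is $\cF_j$-measurable and $g\in[0,1]$ is an $\ell$-Lipschitz function of two of the $S_i$. Then
\[\sQ\Big(\Xi\Big\{S-S_j+\sum_{i>j}\kappa_i(T_j-T_i)M_i\Big\}\Big)=O\big((\sqrt\beta+\ell)(1+T_j)\big).\]
\end{lem}

\begin{proof}
Let $\Delta_a=u_a-\sE_ju_a$. A superscript $a$ will mean that $u_a$ has been replaced by $\sE_ju_a$. For $i>j$, \eqref{e:cumulant} and (F2) give
\[V_i=V_i^a+M_i^a\sE_i\Delta_a+O(\sE_i\Delta_a^2),\qquad M_i=M_i^a+O(\beta).\]
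So the density $D$ of $\sQ$ can be written as
\[D=D^{(a)}\Big\{1-\sum_{i>j}\kappa_iM_i^a\sE_i\Delta_a+O\Big(\sum_{i>j}\kappa_i\sE_i\Delta_a^2\Big)\Big\},\]
where $D^{(a)}=e^{O(\beta)}D$ does not depend on the labels of message $a$ after level $j$.

In $\sum_a\sE(D\Xi\Delta_a)$, replacing $\Xi$ by $\Xi^a$ costs $O(\ell T_j)$, and the remainder above contributes $O(\beta T_j)$. Now average over the labels of message $a$ after level $j$. The constant term vanishes, and $\Delta_a\sE_i\Delta_a$ becomes $\sE_j(\sE_i\Delta_a)^2$. Removing the superscripts again, we obtain
\[\sQ(\Xi(S-S_j))=-\sum_{i>j}\kappa_i\sQ\Big(\Xi M_i\sum_a\sE_j(\sE_i\Delta_a)^2\Big)+O((\beta+\ell)T_j).\]
The inner sum has $\sP$-mean $T_j-T_i$, and Lemma~\ref{l:lln} completes the proof.
\end{proof}

\begin{lem}\label{l:sign}
If $j\ge0$ and $S_j>0$, then $1-M_j\lesssim(1+\hat T_j^{1/2}+\beta\hat T_j)/S_j$.
\end{lem}

\begin{proof}
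Let $\Delta=S-S_j$. The function $f(x)=[\ln2\cosh(S-x)]_j$ is convex, with $f'(0)=-M_j$. So $M_jS_j\ge f(0)-f(S_j)$. Also $f(0)\ge S_j+[\Delta]_j$.

Let $\eta=(1+\hat T_j)^{-1/2}$, and let $[\,\cdot\,]'_j$ denote the recursion with parameters $\max\{m_i,\eta\}$ for $i>j$. Raising the parameters increases the recursion, and $\ln2\cosh x\le\eta^{-1}\ln2\cosh\eta x$. By Minkowski's inequality at each level,
\[f(S_j)\le\eta^{-1}\ln\big(e^{\eta[\Delta]'_j}+e^{\eta[-\Delta]'_j}\big).\]
Apply \eqref{e:second} and \eqref{e:cumulant} to each message separately. This gives
\[[\pm\Delta]_j=\frac12\sum_{i>j}m_i\sE_j(S_i-S_{i-1})^2+O(\beta\hat T_j),\]
and the analogous formula for $[\pm\Delta]'_j$. Hence $f(S_j)\le[\Delta]_j+O(\eta^{-1}+\eta\hat T_j+\beta\hat T_j)$.
\end{proof}

\subsection{Tightness}
The weight in $\sQ$ accelerates the path $j\mapsto S_j$ away from zero. Read backward from level $r$, a path that has escaped therefore keeps escaping. This is incompatible with $S_{-1}=0$, and the next lemma makes the argument quantitative.

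\begin{lem}\label{l:tight}
In any field model the following hold.
\begin{enumerate}[(a)]
\item For $L\ge1$, we have $\sQ(|S|>2L)\lesssim\sqrt\beta+L^{-1/2}$.
\item If $T_l=T\ge1$ and $0<\delta<1$, then
\[\sQ(|S_l|>2\delta T)\le C_\delta\Big(\sqrt\beta+T^{-1/4}+\sum_{i>l}\kappa_i\frac{T_i}T\Big),\]
where $C_\delta$ depends only on $\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathsf c(x)=\min\{1,(x-1)_+\}$. By symmetry it suffices to bound the upper tails.

(a) Put $A=\mathsf c(S/L)$, $B_j=\{S_j<L/2+T_j/4\}$, and $b_j=\sQ(A\mathbf 1_{B_j})$. Then $b_r=0$ and $b_{-1}=\sQ(A)$. By Lemmas~\ref{l:lln} and~\ref{l:sign},
\[\sQ(A(1-M_i))\le2b_i+O(\beta+L^{-1/2}).\]
Apply Lemma~\ref{l:ibp} with $\Xi=A\mathbf 1_{B_j}$ and $j<r$. Where $\Xi>0$, the expression in braces is at least
\[\frac L2-\frac{T_j}4+\kappa_rT_j-T_j\sum_{i>j}\kappa_i(1-M_i).\]
Since $\kappa_r\ge1/2$, we get $b_j\le8\sum_{i>j}\kappa_ib_i+O(\sqrt\beta+L^{-1/2})$. The discrete Gronwall inequality bounds $b_{-1}$ by $\prod_i(1+8\kappa_i)\le e^{32}$ times the error term.

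(b) Now put $A=\mathsf c(S_l/(\delta T))\{1-\mathsf c(|S|/\sqrt T)\}$. For $j\le l$ let $B_j=\{S_j<\delta T_j/2\}$ and $b_j=\sQ(A\mathbf 1_{B_j})$. Then $b_l=0$ and $b_{-1}=\sQ(A)$. For $i\le l$ we have $\sQ(A(1-M_i))\le2b_i+O((\beta+T^{-1/2})/\delta)$.

Take $\Xi=A\mathbf 1_{B_j}$ with $j<l$. Apply Lemma~\ref{l:ibp} at level $j$ and divide by $T_j$. Apply it at level $l$, divide by $T$, and subtract. Where $\Xi>0$, the difference of the expressions in braces is
\begin{multline*}
\frac{S_l}T-\frac{S_j}{T_j}+S\Big(\frac1{T_j}-\frac1T\Big)+\sum_{j<i\le l}\kappa_i\Big(1-\frac{T_i}{T_j}\Big)M_i+\sum_{i>l}\kappa_iT_i\Big(\frac1T-\frac1{T_j}\Big)M_i\\
\ge\frac\delta2-\frac2{\sqrt T}-\sum_{j<i\le l}\kappa_i(1-M_i)-\sum_{i>l}\kappa_i\frac{T_i}T.
\end{multline*}
Gronwall's inequality bounds $\sQ(A)$ as before, and (a) bounds $\sQ(|S|>\sqrt T)$.
\end{proof}

\subsection{Local limit}
Let $\mathcal K$ be the class of even $C^1$ functions $\Psi$ whose derivative is nondecreasing, $2$-Lipschitz, and concave on $[0,\infty)$. Modulo constants, $\mathcal K$ is compact for locally uniform convergence.

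\begin{ppn}\label{p:local}
Take a sequence of field models with $\beta\to0$, $T_{-1}\to\infty$, $m_r\to m$, and $T_{r-1}\to\tau_*<\infty$. Along a subsequence, the law of $S_{r-1}$ under $\sQ_4$ converges weakly to a law with density proportional to
\[e^{-\Psi(x)}\,\E\cosh^{m-4}(x+\sqrt{\tau_*}Z),\qquad\Psi\in\mathcal K,\]
where $Z$ is a standard Gaussian.
\end{ppn}

\begin{proof}
Fix a small $\delta>0$ and then a large integer $n$. For any $x\ge0$, the sum of $x/T$ over dyadic $T\ge x$ is at most $2$. So some $T\in\{2^n,\dots,2^{2n}\}$ satisfies $\sum_{i:T_i\le T}\kappa_iT_i/T\le8/n$. Passing to a subsequence, we may assume $T$ is fixed. Insert a level $l$ with $T_l=T$, by revealing the next label of each message with a suitable probability. If $n$ is large enough, then eventually $T\ge2T_{r-1}+2$, and $\sQ(|S_l|>2\delta T)\le\delta$ by Lemma~\ref{l:tight}(b).

By Lemma~\ref{l:lln} and monotonicity in $i$,
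\[\max_{i\ge l}\big|\sE_l(S_i-S_l)^2-(T-T_i)\big|\to0\quad\text{in $\sQ$-probability.}\]
Condition on $\cF_l$, on an event where this maximum is $o(1)$ and $|S_l|\le2\delta T$. The conditional density of $\sQ$ is proportional to $\exp\{-\sum_{i>l}\kappa_iV_i\}$. This weight is at most one. By Jensen's inequality its conditional mean is bounded below in terms of $T$.

Let $\vph_i$ be obtained from $\vph_r=\ln\cosh$ by running the recursion with Gaussian increments of variances $T_{i-1}-T_i$. We claim that $\sE_l|V_i-\vph_i(S_i)|\to0$ uniformly in $i>l$. To see this, condition on $\cF_i$ and represent $V_i$ by (F4). Replace the arrays $(u_a(\zeta)-\sE_iu_a)_\zeta$, one at a time, by Gaussian arrays with the same covariance. The first- and second-order Taylor terms agree, and by \eqref{e:cumulant} the remainders sum to $O(\beta\hat T_i)$. Gaussian interpolation then replaces the variances $\sE_i(S_{i'}-S_i)^2$ by $T_i-T_{i'}$, at a cost bounded by a constant times the largest discrepancy. Given $\cF_l$, these variances are sums of independent terms of size $O(\beta^2)$, and they are monotone in $i'$. So the largest discrepancy tends to zero in $L^1$, proving the claim.

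Let $g$ be smooth with compact support, and consider the function $g(x_{r-1})\exp\{-\sum_{i>l}\kappa_i\vph_i(x_i)\}$. For $n'=2,3$, its $n'$-th derivative in a direction $\xi$ is $O_g(|\xi_{r-1}|^{n'}+\sum_i\kappa_i|\xi_i|^{n'})$. The same replacement argument therefore lets us substitute for $(S_i)_{i>l}$ a Gaussian walk started at $S_l$.

For that walk, the weighted law of $S_{r-1}$ has density proportional to
\[e^{-\Psi_{S_l}(x)}\,\E\cosh^{m_r-4}(x+T_{r-1}^{1/2}Z),\]
with $\Psi_{x_0}$ as in Lemma~\ref{l:shape} below, for the time $t=T-T_{r-1}\ge\max\{1,T/2\}$. That lemma gives $\Psi_0\in\mathcal K$ and $|\Psi'_{S_l}-\Psi'_0|\le4\delta$. The second factor decays like $e^{-3|x|}$ or faster. So replacing $\Psi_{S_l}$ by $\Psi_0$ changes the law by $O_{\tau_*}(\delta)$ in total variation. Now let $\delta\to0$ and use the compactness of $\mathcal K$.
\end{proof}

\section{Gardner threshold and the last step}\label{s:last}

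Fix a terminal sequence. By Proposition~\ref{p:rs} we may assume $r\ge1$. The $u_a$ under $\sP$ form a field model, with $\sP^V=\P^W$, $\hat T_{r-1}=\htau$, and $T_{r-1}=\tau$. Deleting a clause moves $S$ by at most $\beta$ and changes all densities by factors $e^{O(\beta)}$. So Lemma~\ref{l:cavity} gives
\begin{equation}\label{e:fixed}
\E^W\sech^2S\asymp1-q,\qquad\E^W(1-M^2)\asymp1-q+\ep.
\end{equation}

\subsection{A bounded last step}\label{ss:bounded}

\begin{proof}[Proof of Proposition~\ref{p:bounded}]
Suppose that $\tau$ is bounded along a subsequence. Constants in this proof may depend on the bound. By Lemma~\ref{l:apriori} we have $k\ep\to0$, $\tau\asymp kv\ep$, and $\Gamma(t)\asymp2^{-k}$ on $[0,1]$.

\smallskip\noindent\emph{Lower bound on $\chi$.}
For this step use the model with $d-1$ clauses, which changes $\chi$ and $\tau$ by bounded factors. Put $\Delta=S-S_{r-1}$. By Lemma~\ref{l:cavity},
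\[\ep\le\sE^V(\tanh S-\tanh S_{r-1})^2\le\sE^V\big(\Delta^2e^{4|\Delta|}\sech^4S\big)\lesssim\chi\,\sQ_4\big(\Delta^2e^{4|\Delta|}\big).\]
Given $\cF_{r-1}$, the density of $\sQ_4$ is at most $\exp(4|\Delta|+4\htau^{1/2})$. Also $\sE_{r-1}(\Delta^2e^{8|\Delta|})\lesssim\htau e^{C\htau}$, since $\Lambda''\asymp\htau$ on $[-8,8]$. Lemma~\ref{l:lln} now gives $\ep\lesssim\chi\tau$. Hence
\begin{equation}\label{e:chilower}
\chi\gtrsim1/(kv),\qquad\text{and so}\qquad v^{-2}=o(\chi).
\end{equation}

\smallskip\noindent\emph{Choice of $t$.}
By Lemma~\ref{l:F}, $F''\le0$ at both endpoints and $\int_0^1F''=0$. So $F''$ attains its maximum at an interior point $t$, where
\begin{equation}\label{e:signs}
F'''(t)=0,\qquad F''''(t)\le0.
\end{equation}
Put $\bar\tau=d(k-1)\theta^2\ep\Gamma(t)/16\asymp kv\ep$. There are $O(d^lk^n)$ tuples of $n$ inputs that meet exactly $l$ clauses. Summing the estimates of Lemma~\ref{l:expand}, for $n=3,4$ we find
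\begin{equation}\label{e:Fn}
\frac{2F^{(n)}(t)}{\bar\tau^n}=\E^Wh_n(t)+O\Big(\Big(\beta+\frac1v\Big)R(t)+\frac1{v^2}\Big).
\end{equation}
The last error comes from $F_G$ and from tuples within one clause. No error term depends on how small $\ep$ is.

\smallskip\noindent\emph{Gaussian limit.}
Insert $\cG_t$ as the next-to-last level. Let $S_*,\hat T_*,T_*$ be the quantities of Section~\ref{s:field} at this level, so $T_*\le\tau$. Pass to a subsequence along which $m$ converges and $T_*\to\tau_*$; we keep the letter $m$ for the limit. Put $\chi_t=\E^W(\sech^4S\,|\,\cG_t)$. Then
\[\E^Wh_n(t)=\chi\,\sQ_4\big(h_n(t)/\chi_t\big),\qquad R(t)=\chi\,\sQ_4\big((1-\bar M^2)^2/\chi_t\big).\]
Since $\sE(e^{\lambda|S-S_*|}\,|\,\cG_t)\le2e^{C\hat T_*}$ for bounded $\lambda$, we have
\[1-\bar M^2\lesssim e^{C\hat T_*}\sech^2S_*,\qquad\chi_t\gtrsim e^{-C\hat T_*}\sech^4S_*.\]
Both integrands are thus $O(e^{C\hat T_*})$. By Lemma~\ref{l:lln} they are uniformly integrable, and $R(t)\lesssim\chi$. By \eqref{e:chilower}, the error in \eqref{e:Fn} is $o(\chi)$.

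Lemma~\ref{l:lln} also gives $\hat T_*\to\tau_*$ in $\sQ_4$-probability. So under $\sP(\cdot\,|\,\cG_t)$ the variable $S-S_*$ converges to $\sqrt{\tau_*}Z$, together with its exponential moments. Proposition~\ref{p:local} describes the limit of $S_*$. With $\vph(x)=m^{-1}\ln\E\cosh^m(x+\sqrt{\tau_*}Z)$, it follows that along a further subsequence
\[\frac{\E^Wh_n(t)}\chi\to c_*\int h_n\,e^{m\vph-\Psi}\,dx\qquad(n=3,4),\]
for some $c_*>0$ and $\Psi\in\mathcal K$, where $h_n$ on the right is \eqref{e:h} for this $\vph$. By \eqref{e:signs}, the integral vanishes for $n=3$ and is nonpositive for $n=4$. This contradicts Proposition~\ref{p:cross} below.
\end{proof}

\subsection{A large last step}\label{ss:large}
We now know that $\tau\to\infty$. Lemma~\ref{l:tight}(a) with $\gamma=2$ gives $\E^W\sech^2S\lesssim\chi$. Together with Lemma~\ref{l:apriori} and \eqref{e:fixed}, this yields
\begin{equation}\label{e:hard}
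1-q\lesssim\frac1{kv}\lesssim\frac\ep\tau,\qquad\E^W(1-M^2)\asymp\ep.
\end{equation}
By Lemma~\ref{l:lln} applied to $\sQ_2$, the last term of \eqref{e:dtc} is $O(m^2\tau/(kv))$. By Lemma~\ref{l:apriori} this is $O(\alpha\sI/\tau)$. Therefore
\begin{equation}\label{e:dtc2}
(1-O(1/\tau))\,\alpha\sI\le\E^W\{\ln2\cosh\tS-\tS M\}.
\end{equation}

To control $\tS$ we rescale. Write $\sE_{r-1}e^{\pm mu_a}=e^{\tilde w_a\pm\tilde u_a}$, so that $\tS=\sum_a\tilde u_a$ and $|\tilde u_a|,|\tilde w_a|\le m\beta$. Since $\cosh^mx\asymp\cosh mx$,
\[mV_{r-1}=\sum_a\tilde w_a+\ln\cosh\tS+O(1).\]
Use the parameters $m_j/m$ for $j\le r-1$, and let $\tilde\sP$ be the tilt of $\sP$ by $\sum_a\tilde w_a$. Under $\tilde\sP$ the $\tilde u_a$ form a field model of depth $r-1$. By (F1) and (F2),
\begin{equation}\label{e:rescale}
\P^W\asymp\tilde\sP^{\ln\cosh\tS}\qquad\text{as measures on }\cF_{r-1}.
\end{equation}

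\begin{lem}\label{l:mtau}
We have $m^2\tau\lesssim1+k\ep$.
\end{lem}

\begin{proof}
We may assume that $m^2\tau$ exceeds a large absolute constant. For all real $x$ we have $\cosh^m(x)(1-\tanh x)\le2e^{-mx}$. Hence $1-M\lesssim e^{-2\tS}$, and symmetrically $1+M\lesssim e^{2\tS}$. It follows that
\[\ln2\cosh\tS-\tS M\lesssim(1+|\tS|)e^{-2|\tS|}\lesssim\sech^{3/2}\tS.\]
Apply Lemma~\ref{l:tight}(a) with $\gamma=3/2$, and Lemma~\ref{l:lln}, to the rescaled model. By \eqref{e:rescale} there is an absolute constant $L$ such that
\[\E^W\sech^{3/2}\tS\lesssim\P^W(|\tS|\le L,\ \htau\ge\tau/2).\]
On the latter event $\Lambda(m)+\Lambda(-m)\gtrsim m^2\tau$ is large, so $\Lambda(\pm m)\ge\ln2$. Therefore
\[\P^W(\pm S>0\,|\,\cF_{r-1})\gtrsim\frac{e^{\Lambda(\pm m)}-1}{e^{\Lambda(m)}+e^{\Lambda(-m)}}\gtrsim1,\]
and $1-M^2\gtrsim1$. By \eqref{e:hard} and \eqref{e:dtc2} we conclude $\alpha\sI\lesssim\ep$. Since $\alpha\sI\gtrsim m^2\tau\min\{1,k\ep\}/k$, the claim follows.
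\end{proof}

\begin{lem}\label{l:eps}
We have $k\to\infty$ and $\liminf\ep>0$.
\end{lem}

\begin{proof}
We first show that on the event $\{\tau/2\le\htau\le2\tau\}$,
\begin{equation}\label{e:cheeger}
1-M^2\lesssim\sqrt\tau\,e^{Cm^2\tau}\,\E^W_{r-1}\sech^2S.
\end{equation}
By symmetry assume $\Lambda'(0)\ge0$. Since $1-\tanh S\le\sech^2S+2\cdot\mathbf 1\{S<0\}$, it suffices to bound the ratio of $\sE_{r-1}(e^{-mS};S<0)$ to $\sE_{r-1}e^{-2|S|}$.

Let $z$ be the largest number in $[0,2]$ with $\Lambda'(-z)\ge0$. Let $\sE^{(z)}$ denote $\sE_{r-1}$ reweighted by $e^{-zS}$. Under this law $S$ is a sum of independent terms, with variance $\asymp\tau$ and nonnegative mean, and the mean is zero if $z<2$. The ratio equals
\[\sE^{(z)}\big(e^{(z-m)S};S<0\big)\Big/\sE^{(z)}e^{zS-2|S|}.\]
The numerator is at most $1$ if $z\ge m$, and at most $e^{Cm^2\tau}$ otherwise. The denominator is $\gtrsim\tau^{-1/2}$ by Berry--Esseen: use the event $\{S\ge0\}$ if $z=2$, and $\{|S|\le1\}$ if $z<2$. This proves \eqref{e:cheeger}.

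Each of $1\pm M$ changes by a factor $e^{O(\beta)}$ when one clause changes. So Lemma~\ref{l:lln} applies to the law proportional to $(1-M^2)\P^W$, and under it $\tau/2\le\htau\le2\tau$ with probability tending to one. Average \eqref{e:cheeger}, and use \eqref{e:fixed}, \eqref{e:hard}, and Lemma~\ref{l:mtau}. This gives $kv\ep\lesssim\sqrt\tau e^{Ck\ep}$. Since $\tau\lesssim kv\ep$, we obtain
\[\sqrt\tau\lesssim\sqrt{kv\ep}\lesssim e^{Ck\ep}.\]
As $\tau\to\infty$, this forces $k\ep\to\infty$, and so $k\to\infty$. As $v\ge2^k/k^2$, it then forces $\liminf\ep>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:large}]
By the last two lemmas, $\tau\asymp v$ and $m^2v\lesssim k$. Write $\mathsf o$ for any quantity that is $O(e^{-c'k})$ for some $c'>0$ depending on the sequence. Then $m$, $v^{-1/2}$, and $k(1-q)$ are all $\mathsf o$. Since $\ep$ is bounded below, for $n\in\{k-1,k\}$ we have
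\begin{equation}\label{e:unfrozen}
\E\big(\E_{r-1}p(s_1,\dots,s_n)\big)^2\le4\Big(\frac{2-\ep}4\Big)^n=2^{-k}\mathsf o.
\end{equation}

\smallskip\noindent\emph{The levels before the last.}
Convexity gives $-\ln(1-\theta x)\le\beta x$ on $[0,1]$. So $u_a^2\le\beta^2p(s_{a2},\dots,s_{ak})/4$, and $d\,\E u_a^2\le v$. Both $|\sE_{r-1}u_a|$ and $|\tilde u_a|/m$ are $O(\beta\,\E_{r-1}p(s_{a2},\dots,s_{ak}))$. Under $\tilde\sP$ the clauses are i.i.d.\ and symmetric, and each has density $e^{O(m)}$ with respect to $\P$. Hence \eqref{e:unfrozen} gives
\[\tilde\sE\tS^2=\mathsf o,\qquad\tilde\sE S_{r-1}^2=v\mathsf o,\qquad cv\le\tilde\sE\htau\le(1+\mathsf o)v,\qquad\tilde\sE(\htau-\tilde\sE\htau)^2\lesssim v.\]
In particular $\tilde\sE\cosh^2\tS=O(1)$. By \eqref{e:rescale} and \eqref{e:density}, the density of $\P^W$ with respect to $\tilde\sP$ on $\cF_{r-1}$ is $O(\cosh\tS)$. So Cauchy--Schwarz gives $\E^W|\tS|=\mathsf o$. It also shows that the event
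\[\mathcal E=\big\{|\tS|\le1/k,\quad S_{r-1}^2\le v/k,\quad cv/2\le\htau\le(1+k^{-2})v\big\}\]
has $\P^W$-probability tending to one.

\smallskip\noindent\emph{The parameter $m$.}
By \eqref{e:dtc2}, $\alpha\sI\le\ln2+\mathsf o$. We next bound $\sI$ from below. The relative entropy of the tilt by $e^{mG}$ is $\int_0^m\lambda\Var_\lambda(G)\,d\lambda$, where $\Var_\lambda$ refers to the tilt by $e^{\lambda G}$. So
\[\sK\ge(1-\mathsf o)\frac{m^2}2\,\E\Var_{r-1}G.\]
With $p=p(s_1,\dots,s_k)$ we have $|G|\le\beta p$ and $G^2\ge\beta^2\{p-Cp(1-p)\}$. Also $\E p=2^{1-k}$ and $\E p(1-p)\le2^{-k}k(1-q)$. With \eqref{e:unfrozen}, this gives $\E\Var_{r-1}G\ge(1-\mathsf o)\beta^22^{1-k}$.

Bounding relative entropy by the chi-square divergence,
\[\sK_1\lesssim m^2\beta^2\,\E\big(\E_{r-1}p(s_2,\dots,s_k)\big)^2=m^2\beta^22^{-k}\mathsf o.\]
Thus $\alpha\sI\ge(1-\mathsf o)m^2v/k$, and we conclude
\[m^2v\le k\ln2+\mathsf o.\]

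\smallskip\noindent\emph{Conclusion.}
On $\mathcal E$ we have
\[\sE_{r-1}\cosh^mS\le e^{\Lambda(m)}+e^{\Lambda(-m)}\le2\cosh\tS\cdot\exp\big\{\tfrac12m^2\htau e^{Cm}\big\}\le(2+o(1))\,2^{k/2}.\]
Since $\int\sech^4=4/3$, Berry--Esseen gives on the same event
\[\sE_{r-1}\cosh^{m-4}S\ge\sE_{r-1}\sech^4S\ge\frac{4/3-o(1)}{\sqrt{2\pi v}}.\]
The ratio of the second expectation to the first is $\E^W_{r-1}\sech^4S$. Comparing with Lemma~\ref{l:apriori},
\[\frac{2-o(1)}{3\sqrt{2\pi v}}\,2^{-k/2}\le\chi\le\frac{2+o(1)}{kv}.\]
This rearranges to $vk^2/2^k\le18\pi+o(1)$.
\end{proof}

\subsection{Proof of main theorem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By \eqref{e:interp} it suffices to prove $\Phi_{r+1}<\Phi_r$. If equality holds for some $r$, take a trial attaining $\Phi_r$. None of the following operations changes its value: merging levels with equal parameters; replacing $s$ by $\E_{r-1}s$ and deleting the last level, if $m_r=1$; deleting the last level, if $\ep=0$. Repeating them, we reach a terminal trial.

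If (a) fails, there are thus terminal trials with $\beta\to0$ and $vk^2/2^k\to\infty$. If (b) fails for some $\delta$, there are terminal trials with $\beta\to0$, $k\to\infty$, and $vk^2/2^k\ge18\pi+\delta$. In both cases $v/k\to\infty$, so we have a terminal sequence that contradicts Proposition~\ref{p:large}.
\end{proof}

\section{Gaussian shape and crossing inequalities}\label{s:gauss}

The ideas of this section are due to Lopatto \cite[\S\S3--5]{Lop26}, who proves the shape and crossing inequalities for the Sherrington--Kirkpatrick model. The preservation of the sign of the third derivative goes back to Ellis and Newman \cite{EN78}. We need the crossing inequality for all of $\mathcal K$, which includes limits of infinite elapsed variance, so we give proofs in that form.

We use the maximum principle as follows. Let $f$ be a bounded solution of $f_t=\frac12f''+b_1f'+b_0f+g$ on the line or half-line. If $|b_1|\le C(1+|x|)$, $b_0\le C$, $g\ge0$, and $f\ge0$ on the parabolic boundary, then $f\ge0$.

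\begin{lem}\label{l:shape}
Let each $\vph_i$ be obtained from $\ln\cosh$ by finitely many operations $\vph\mapsto m^{-1}\ln\E e^{m\vph(\cdot+\sqrt sZ)}$, with $0\le m\le1$. Start a Brownian motion $B$ at $x_0$, and weight it by $\exp\{-\sum_i\kappa_i\vph_i(B_{t_i})\}$, where $t_i\le t$, $\kappa_i\ge0$, and $\sum_i\kappa_i\le1$. Let $e^{-\Psi_{x_0}}$ be the resulting density of $B_t$. Then $\Psi_0$ is even, $\Psi_0'''\le0$ on $[0,\infty)$, and
\[1/t\le\Psi_0''\le1+1/t,\qquad|\Psi'_{x_0}-\Psi'_0|\le|x_0|/t.\]
\end{lem}

\begin{proof}
Each operation preserves evenness, the inequalities $0\le\vph''\le1-(\vph')^2$, and boundedness of all derivatives. By conditioning on $B_t$, the function $\Psi_{x_0}-(x-x_0)^2/(2t)$ also has bounded derivatives of all positive orders.

Both $\vph$, in the time $s$, and $\Psi$, between the times $t_i$, solve $f_t=\frac12f''+\frac\mu2(f')^2$, with $\mu=m$ and $\mu=-1$ respectively. Then $y=f'''$ solves $y_t=\frac12y''+\mu f'y'+3\mu f''y$. So for even $f$ the inequality $y\le0$ on $[0,\infty)$ is preserved. At time $t_i$ we add $\kappa_i\vph_i$ to $\Psi$, which preserves it too.

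Next, $y=\Psi_0''$ solves $y_t=\frac12y''-\Psi_0'y'-y^2$, and at time $t_i$ it increases by at most $\kappa_i$. Comparison with $1/t$ gives the bounds on $\Psi_0''$.

Finally $y=\Psi'_{x_0}-\Psi'_0$ has no jumps, initially equals $-x_0/t$, and solves $y_t=\frac12y''-\Psi'_{x_0}y'-\Psi''_0y$. Since $\Psi_0''\ge1/t$, we get $|y|\le|x_0|/t$.
\end{proof}

\begin{ppn}\label{p:cross}
Let $0\le m\le1$, $\tau_*\ge0$, and $\Psi\in\mathcal K$. Let $\vph(x)=m^{-1}\ln\E\cosh^m(x+\sqrt{\tau_*}Z)$, interpreted as a limit if $m=0$. If $\int h_3e^{m\vph-\Psi}=0$, then $\int h_4e^{m\vph-\Psi}>0$.
\end{ppn}

\begin{proof}
If $m=0$ then $h_3=(\vph''')^2$, and the hypothesis cannot hold. So assume $m>0$, and define
\[a=m\vph''>0,\qquad z=-\frac{\vph'''}{2\vph''},\qquad b=z'-a,\qquad D=zb-b'.\]
For $x\ge0$, the function $\vph''$ is $e^{-2x}$ times a smooth positive function of $e^{-2x}\in[0,1]$. So these four functions and their derivatives are bounded, locally uniformly in $\tau_*$.

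Regard $\tau_*$ as time, and let $\mathcal M=\partial_{\tau_*}-\frac12\partial_x^2-m\vph'\partial_x$. Direct differentiation gives $\mathcal Ma=a^2$ and $\mathcal Mz=-2zb$, and then
\[\mathcal Mb=-2zb'-(a+2b)b,\qquad\mathcal MD=-2zD'-(a+5b)D+3zb^2.\]
At time zero, $z=\tanh x$, $b=(1-m)\sech^2x$, and $D=3zb$. The maximum principle gives $b\ge0$. Hence $z'>0$, and $z>0$ for $x>0$. Since $D$ is odd, a second application gives $D\ge0$ for $x\ge0$.

From now on we work on $x>0$, which suffices by evenness. Put
\[\varrho=(\vph'')^2e^{m\vph-\Psi},\qquad N=\Psi'+z-m\vph'.\]
Then $\varrho'/\varrho=-3z-N$ and $\varrho=O(e^{-3x})$. Also $N(0)=0$ and $N'=\Psi''+b\ge0$. We have $h_3=2(\vph'')^2A$ and $h_4=2(\vph'')^2B$, where
\[A=2z^2-a,\qquad B=8z^4-32az^2+5a^2-8z^2b+4ab+2b^2.\]
Here $A'=6az+4zb>0$, and the hypothesis says $\int\varrho A=0$. So $\mathcal T(x)=\int_x^\infty\varrho A$ vanishes at $0$ and is positive for $x>0$.

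Next,
\[(\varrho z-\mathcal T)'=\varrho\,(b-z^2-Nz).\]
The last factor is nonincreasing, because $b'\le zb\le2zz'$ and $Nz$ is nondecreasing. Since $\varrho z-\mathcal T$ vanishes at $0$ and $\infty$, it is nonnegative. Integrating the same identity shows that $b$ is not identically zero.

Let
\[g=\tfrac12(N^2-\Psi''-z^2-a)+2b,\qquad\Theta=\tfrac12AN+\tfrac92az+2zb-3z^3.\]
Using $z'=a+b$, $a'=-2az$, and $N'=\Psi''+b$, one checks that almost everywhere
\[B=Ag+2zD+\Theta'-(3z+N)\Theta.\]
After multiplication by $\varrho$, the last two terms form $(\varrho\Theta)'$, which integrates to zero. Moreover $\int\varrho Ag=\int\mathcal T\,dg$, where $dg=(NN'+zb-2D)\,dx-\frac12d\Psi''$. Therefore
\[\int\varrho B=\int\mathcal T(NN'+zb)\,dx-\frac12\int\mathcal T\,d\Psi''+2\int(\varrho z-\mathcal T)D\,dx.\]
Since $\Psi''$ is nonincreasing, all three terms are nonnegative. The first is strictly positive.
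\end{proof}

\begin{thebibliography}{MMU08}

\bibitem[ACZ20]{ACZ20} A.~Auffinger, W.-K.~Chen, and Q.~Zeng. The SK model is infinite step replica symmetry breaking at zero temperature. \emph{Comm. Pure Appl. Math.} 73 (2020).

\bibitem[ANP07]{ANP07} D.~Achlioptas, A.~Naor, and Y.~Peres. On the maximum satisfiability of random formulas. \emph{J. ACM} 54 (2007).

\bibitem[BSZ19]{BSZ19} Z.~Bartha, N.~Sun, and Y.~Zhang. Breaking of 1RSB in random MAX-NAE-SAT. arXiv:1904.08891 (2019).

\bibitem[Che26]{Che26} H.-B.~Chen. FRSB in the SK spin glass: convergence to full-interval support at zero temperature. arXiv:2607.18032 (2026).

\bibitem[DSS16]{DSS16} J.~Ding, A.~Sly, and N.~Sun. Satisfiability threshold for random regular NAE-SAT. \emph{Comm. Math. Phys.} 341 (2016).

\bibitem[EN78]{EN78} R.~S.~Ellis and C.~M.~Newman. Necessary and sufficient conditions for the GHS inequality with applications to analysis and probability. \emph{Trans. Amer. Math. Soc.} 237 (1978).

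\bibitem[FL03]{FL03} S.~Franz and M.~Leone. Replica bounds for optimization problems and diluted spin systems. \emph{J. Stat. Phys.} 111 (2003).

\bibitem[Gar85]{Gar85} E.~Gardner. Spin glasses with $p$-spin interactions. \emph{Nuclear Phys. B} 257 (1985).

\bibitem[KPW04]{KPW04} F.~Krzakala, A.~Pagnani, and M.~Weigt. Threshold values, stability analysis, and high-$q$ asymptotics for the coloring problem on random graphs. \emph{Phys. Rev. E} 70 (2004).

\bibitem[Lop26]{Lop26} P.~Lopatto. Full replica symmetry breaking in the Sherrington--Kirkpatrick model. arXiv:2607.11756 (2026).

\bibitem[MMU08]{MMU08} C.~M\'easson, A.~Montanari, and R.~Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans. Inform. Theory} 54 (2008).

\bibitem[MP01]{MP01} M.~M\'ezard and G.~Parisi. The Bethe lattice spin glass revisited. \emph{Eur. Phys. J. B} 20 (2001).

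\bibitem[MR03]{MR03} A.~Montanari and F.~Ricci-Tersenghi. On the nature of the low-temperature phase in discontinuous mean-field spin glasses. \emph{Eur. Phys. J. B} 33 (2003).

\bibitem[NSS20]{NSS20} D.~Nam, A.~Sly, and Y.~Sohn. One-step replica symmetry breaking of random regular NAE-SAT I, II. arXiv:2011.14270 (2020) and arXiv:2112.00152 (2021).

\bibitem[OAI26]{OAI26} OpenAI. The M\'ezard--Parisi formula for diluted spin glasses. Preprint, github.com/openai/math (2026).

\bibitem[Pan13]{Pan13} D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.

\bibitem[Pan18]{Pan18} D.~Panchenko. On the $K$-sat model with large number of clauses. \emph{Random Structures Algorithms} 52 (2018).

\bibitem[Pan26]{Pan26} D.~Panchenko. The M\'ezard--Parisi formula. arXiv:2610.39545 (2026).

\bibitem[PT04]{PT04} D.~Panchenko and M.~Talagrand. Bounds for diluted mean-fields spin glass models. \emph{Probab. Theory Related Fields} 130 (2004).

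\bibitem[Sen18]{Sen18} S.~Sen. Optimization on sparse random hypergraphs and spin glasses. \emph{Random Structures Algorithms} 53 (2018).

\bibitem[SSZ16]{SSZ16} A.~Sly, N.~Sun, and Y.~Zhang. The number of solutions for random regular NAE-SAT. arXiv:1604.08546 (2016).

\bibitem[Zho26]{Zho26} Y.~Zhou. On the Gardner transition in the Ising pure $p$-spin glass II. arXiv:2608.06523 (2026).

\end{thebibliography}

\end{document}
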